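# A Sharp Threshold for Tracking Dynamic Networks with Correlated Links under Sampling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much correlation among the links of a dynamic network can be tolerated before tracking it with K samples per step becomes intractable. Each ON-OFF link is refreshed at its own rate by a logit rule that may depend arbitrarily on the other links, and α denotes the largest total influence on any link. The objective is the discounted number of tracking errors, starting from a known state that is not atypical (for example, a stationary one). For link sampling, the threshold is exactly α = 1. If α ≤ 1, a non-adaptive policy with ⌈(1+ε)K⌉ samples has error O(1/ε) times that of the best adaptive policy with K samples, for all network sizes, link speeds and discount factors. Under any larger bound on α, with higher-order interactions allowed, the optimal error is NP-hard to approximate within a polynomial factor, even with logarithmically more samples. For node sampling, with the policy's budget doubled, the threshold is again 1 on bounded-degree graphs, but it is 0 on general graphs. We also obtain a constant factor on every graph and for every fixed α when influences are symmetric and link speeds are comparable. This includes models of transitivity.**

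***Index Terms*—Network sampling, correlated links, logit dynamics, approximation algorithms, computational phase transition.**

## I. Introduction

The links of a large network seldom change independently. Two people with common friends are more likely to become friends, and a shift of load in a data center alters many dependencies together. For a monitor that can inspect only a few elements at a time, such correlation is an opportunity, since one observation may carry information about many links. It is also an obstacle, since the posterior distribution no longer splits into one belief per link. How much can the best monitor gain from correlation? When can an efficient policy compete with it?

He, Anandkumar and Agrawal [1] formulated network tracking under link and node sampling, and gave index policies for independent Markov links. They named transitivity as a phenomenon outside their model, and closed by asking how much link correlation is compatible with tractable solutions. We answer this question for links that interact through logit rules, taking tractability to mean a constant-factor approximation of the tracking error with a constant-factor larger budget.

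### A. Our Approach & Contributions

In our model, link $e$ is refreshed with probability $\lambda_e$ in each step, and its new state has mean $\tanh H_e$. The field $H_e$ is an arbitrary function of the network state. The *influence* $\alpha$ is the largest sum of the coordinatewise Lipschitz constants of a field. Independent links have $\alpha=0$. We compare with the optimal adaptive policy, which may use unlimited computation. Our contributions are the following.

- *A lower bound for adaptive monitoring:* We bound the effect of one link on the likelihood of any set of observations by a backward mean-field recursion. The bound holds for every outcome of the observations, so it covers adaptive policies. When $\alpha\le1$, the indirect information in $k$ observations enters our error bound as at most $5k$ additional direct observations (Proposition 2).

- *Efficient solutions:* For $\alpha\le1$, a non-adaptive policy with $\lceil(1+\varepsilon)K\rceil$ links per step is within a factor $O(1/\varepsilon)$ of the optimum for $K$ links. With $\lceil2(1+\varepsilon)K\rceil$ nodes per step and maximum degree $\Delta$, the factor is $O(\Delta/\varepsilon)$ (Theorem 1). The constants stay bounded up to and including $\alpha=1$. For any fixed $\alpha$ and any degrees, $K$ links or $2K$ nodes give a constant factor, provided the speed-weighted influence that each link exerts is bounded (Theorem 2).

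- *Matching hardness:* Under any fixed influence bound above 1, the optimal error for link sampling is NP-hard to approximate within a polynomial factor, even with logarithmically more samples. For node sampling with unbounded degrees, this holds under any positive influence bound (Theorem 3).

These results have limits. The guarantees assume a known initial state in which rare link states are not over-represented, and their constants are large. The hard instances use interactions among many links at once, so we do not establish hardness for pairwise or reversible dynamics.

### B. Related Work

Tracking independent links under link sampling is a restless bandit problem [1], [2]. Guha, Munagala and Shi [3] gave constant-factor approximations for related bandits, and Chen, Liew and Shao [4] proved indexability for binary sources with concave uncertainty costs under the average-cost criterion. These methods depend on a decomposition into independent arms.

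For correlated processes, Harrington and Hero [5] proposed greedy information-based sampling and analyzed an epidemic threshold of the posterior. Krause and Guestrin [6] showed that choosing observations optimally is tractable on chains and hard on more general graphical models. Recent papers optimize given classes of policies for two correlated sources [7] and study sensor selection for a joint Markov source [8]. We know of no earlier size-independent guarantee against the optimal adaptive policy for interacting binary processes, and no earlier sharp threshold for this problem.

Computational thresholds are well known in approximate counting [9], [10]. Our condition resembles Dobrushin's [11], and our recursion resembles mean-field bounds for ferromagnets [12]. The additional difficulty here is conditioning, which can create long-range dependence [13]. We also use Le Cam's two-point method and a variant of the square-root scheduling rule [14]. The reduction borrows von Neumann's restoration of noisy signals [15], linear secret sharing [16], and the protection of computations against probing [17].

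Section II gives the model and Section III the policy. Section IV proves the approximation guarantees, Section V proves hardness, and Section VI concludes.

## II. Problem Formulation

*Notations:* For $s\in\{\pm1\}^E$, let $s^e$ be $s$ with coordinate $e$ flipped. Let $\sigma(z):=1/(1+\exp(-z))$ and $\tanh\infty:=1$.

### A. Dynamic Networks with Correlated Links

Let $G=(V,E)$ be a base network with $M$ links, and let $S_e(t)\in\{\pm1\}$ be the state of link $e$ at time $t$. Given the past, with $S(t-1)=s$, the links move independently. With probability $1-\lambda_e$, link $e$ keeps its state. With probability $\lambda_e\in(0,1]$, it is *refreshed* and takes the value $x$ with probability

$$q_e(x|s):=\frac{1+x\tanh H_e(s)}{2}=\sigma(2xH_e(s)).\tag{1}$$

Here $H_e:\{\pm1\}^E\to\mathbb R$ is arbitrary. We write $U_e(t)=1$ if $e$ is refreshed at time $t$, and $U_e(t)=0$ otherwise. These indicators are hidden from the monitor. Constant fields give the independent links of [1] with $0<p_{01}\le p_{11}<1$. Rules of the form (1) are standard in temporal exponential random graph models [18].

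**Definition 1 (Influence):** The influence of link $e$ on link $g$ is $J_{ge}:=\frac12\max_s|H_g(s)-H_g(s^e)|$. We set

$$\alpha:=\max_g\sum_eJ_{ge},\qquad \kappa:=\max_e\sum_g\frac{\lambda_g}{\lambda_e}J_{ge}.\tag{2}$$

If $J$ is symmetric, then $\kappa\le\alpha\lambda_{\max}/\lambda_{\min}$.

Let $\nu_e:=\min_{x,s}q_e(x|s)$, and call a minimizing $x$ the *rare value* of $e$. The field $H_e$ varies by at most $2\alpha$, and $\ln\sigma$ is 1-Lipschitz. Hence a refresh produces the rare value with probability at most $\exp(4\alpha)\nu_e$.

The initial state $S(0)$ may be random and is revealed to the monitor. We assume that it is *warm*:

$$\mathbb P[S_e(0)\text{ is rare}]\le2\exp(4\alpha)\nu_e\quad\text{for all }e.\tag{3}$$

A stationary start is warm. If each field either vanishes somewhere or takes both signs, then the right side of (3) is at least 1, and every start is warm.

### B. Sampling Constraints

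In each step the monitor takes at most $K$ *actions*. An action reveals one link under link sampling, and all links adjacent to one node under node sampling. We write $a\ni e$ if action $a$ reveals $e$. Each link is revealed by $d$ actions, and each action reveals at most $\Delta$ links. Thus $d=\Delta=1$ for link sampling. For node sampling, $d=2$ and $\Delta$ is the maximum degree.

A policy $\pi$ chooses its actions at time $t$ from earlier observations, possibly at random. After seeing the results, it outputs estimates $\widehat S_e(t)$.

### C. Optimal Tracking

For a discount factor $\beta\in[0,1)$, define

$$\mathcal E_e(\pi):=(1-\beta)\sum_{t\ge1}\beta^{t-1}\,\mathbb P[\widehat S_e(t)\ne S_e(t)],\qquad \mathcal E(\pi):=\sum_e\mathcal E_e(\pi).\tag{4}$$

Let $\mathcal E^*(K)$ be the infimum of $\mathcal E(\pi)$ over policies with budget $K$. The reward in [1] equals $(M-\mathcal E(\pi))/(1-\beta)$, so the optimal policies are the same. We approximate the error because random guessing already earns half the maximum reward.

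Let $T$ be an independent random time with $\mathbb P[T\ge t]=\beta^{t-1}$ and mean $\tau:=1/(1-\beta)$. Then $\mathcal E(\pi)$ is the expected number of errors at time $T$. It is also $1/\tau$ times the expected number of errors in steps $1,\dots,T$.

## III. Preliminaries

### A. A Static Program

Let $\mu_e:=1-\beta(1-\lambda_e)$, so that $\mu_e\ge\max(\lambda_e,1-\beta)$. Define

$$f_e(y):=\frac{\nu_e\lambda_e(1-y)}{\mu_e+y},\qquad y_e(\mathbf x):=\min\Big(1,\sum_{a\ni e}x_a\Big),$$

$$\Phi(K):=\min\Big\{\sum_ef_e(y_e(\mathbf x)):\ \mathbf x\ge0,\ \sum_ax_a\le K\Big\}.\tag{5}$$

Each $f_e$ is convex and decreasing, so (5) is a convex program. For link sampling, it is solved by truncating $\xi\sqrt{\nu_e\lambda_e(1+\mu_e)}-\mu_e$ to $[0,1]$, with $\xi$ chosen to meet the budget.

### B. The Sample-and-Hold Policy

**Algorithm 1** Sample-and-Hold

**Require:** Parameters $\lambda_e,\nu_e$, discount factor $\beta$, integer budget $K'$.

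**Ensure:** At most $K'$ actions per step.

1. Compute a minimizer $\mathbf x$ for $\Phi(K'/d)$.
2. Place disjoint half-open intervals of lengths $\min(1,dx_a)$ in $[0,K')$, one for each action $a$.
3. In each step, draw a new uniform $w\in[0,1)$ and take the actions whose intervals meet $w+\mathbb Z$.
4. Estimate each link by its most recently seen value, using $S(0)$ initially.

**Proposition 1:** Algorithm 1 has error at most $6\exp(4\alpha)\,\Phi(K'/d)$.

*Proof:* Fix $e$ and drop the subscript. In each step the link is observed with probability at least $\max_{a\ni e}\min(1,dx_a)\ge y:=y_e(\mathbf x)$, independently of other steps and of the network.

Let $u\le t$ be the last observation time, with $u=0$ if there is none. An error at $t$ requires a refresh in $(u,t]$, and requires one of $S_e(u),S_e(t)$ to be rare. By (3) and induction, $S_e(u)$ is rare with probability at most $2\exp(4\alpha)\nu$, independently of later refreshes. Given a refresh in $(u,t]$, the state $S_e(t)$ is rare with probability at most $\exp(4\alpha)\nu$.

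Summing over the last refresh time $t-j$ and discounting gives

$$\mathcal E_e\le3\exp(4\alpha)\nu\sum_{j\ge0}\beta^j\lambda(1-\lambda)^j(1-y)^{j+1}=3\exp(4\alpha)\frac{\nu\lambda(1-y)}{\mu+y-\mu y}.$$

Finally, $\mu+y-\mu y\ge(\mu+y)/2$. ∎

*Remarks:* The policy has a polynomial-time implementation that loses at most a further factor $2\exp(4\alpha)$. For any fixed $s$, the number $\min_xq_e(x|s)$ is within a factor $\exp(4\alpha)$ of $\nu_e$. Interpolating $f_e$ linearly between $0$, $1$ and the points where $\mu_e+y$ doubles changes it by at most a factor 2, and turns (5) into a linear program.

## IV. Network Tracking in the Tractable Regimes

We now bound the error of every policy from below. We first measure how strongly the observations depend on one link at one time. We then show that this dependence is seldom strong, and that changes go unnoticed where it is weak.

### A. Sensitivity of the Likelihood

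Fix a horizon $t$, the refresh indicators $U$ up to time $t$, and a set $Q\subseteq E\times\{1,\dots,t\}$ of observed pairs. Set $b_e(t):=0$. Going backward in time, define

$$b_e(u):=\sum_gU_g(u+1)\,J_{ge}\tanh\theta_g(u+1),\qquad 0\le u<t,\tag{6}$$

$$\theta_e(u):=\begin{cases}\infty&\text{if }(e,u)\in Q,\\ b_e(u)+\theta_e(u+1)&\text{if }(e,u)\notin Q,\ u<t,\ U_e(u+1)=0,\\ b_e(u)&\text{otherwise.}\end{cases}\tag{7}$$

Prescribe an arbitrary value for each pair in $Q$. Let $Z_u(s)$ be the probability, given $U$ and $S(u)=s$, that all pairs of $Q$ at times $u,\dots,t$ take their prescribed values. Both $Z_u$ and $\theta_e(u)$ depend on $U$ only through times after $u$.

**Lemma 1:** For all $u,e,s$, we have $Z_u(s^e)\ge\exp(-4\theta_e(u))\,Z_u(s)$.

*Proof:* We use backward induction on $u$. The claim is trivial if $(e,u)\in Q$. Otherwise, flipping $s_e$ does not affect the constraints at time $u$. This settles $u=t$.

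For $u<t$, we may assume that $s$ meets the constraints at time $u$. Then $Z_u(s)$ is the mean of $Z_{u+1}$ under a product distribution. Let $p_g$ be the probability of $+1$ in its coordinate $g$. We change these probabilities one at a time, from their values under $s$ to their values under $s^e$.

With the other coordinates held fixed, the mean has the form $F=p_gA_++(1-p_g)A_-$. If $A_+=A_-=0$, it does not change. Otherwise the induction hypothesis gives $|a|\le4\theta_g(u+1)$, where $a:=\ln(A_+/A_-)\in[-\infty,\infty]$.

Suppose $g$ is not refreshed at time $u+1$. Then $p_g$ changes only if $g=e$, and in that case $F$ is multiplied by at least $\exp(-4\theta_e(u+1))$.

Suppose $g$ is refreshed. Then $p_g=\sigma(z)$, where $z=2H_g$ changes by at most $4J_{ge}$. Moreover,

$$\Big|\frac{d}{dz}\ln F\Big|=|\sigma(z+a)-\sigma(z)|\le\tanh\frac{|a|}4\le\tanh\theta_g(u+1),$$

since for finite $a$ the difference is largest at $z=-a/2$. Hence $F$ is multiplied by at least $\exp(-4J_{ge}\tanh\theta_g(u+1))$.

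By (6) and (7), the product of these factors is $\exp(-4\theta_e(u))$. ∎

### B. Counting Indirect Observations

For each link $e$, split $\{0,\dots,t\}$ into *spells*, starting a new spell at each refresh time. The *mass* of a spell $I$ is $m(I):=\sum_{u\in I}b_e(u)$.

Scan each spell from left to right, adding up $b_e(u)$ from zero. Whenever the sum reaches at least 1, *mark* the current time and reset the sum. A spell receives at most $\lfloor m(I)\rfloor$ marks, and any interval of unmarked times within it has mass less than 1. Let $\Lambda_e$ be the number of marks on link $e$.

**Lemma 2:** We always have $\Lambda_e\le\sum_{u=1}^t\sum_gU_g(u)J_{ge}$. If $\alpha\le1$, then also $\sum_e\Lambda_e\le5|Q|$.

*Proof:* The first claim follows from $\Lambda_e\le\sum_ub_e(u)$ and $\tanh\le1$.

For the second, sum (6) over all links and times:

$$\sum_Im(I)=\sum_{(g,u):\,U_g(u)=1}\tanh\theta_g(u)\sum_eJ_{ge}\le\sum_{(g,u):\,U_g(u)=1}\tanh\theta_g(u).$$

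Each pair $(g,u)$ on the right starts a different spell $I$. If that spell contains no observation, then $\theta_g(u)=m(I)$. At most $|Q|$ spells contain an observation, and each contributes 1. Therefore

$$\sum_I\big(m(I)-\tanh m(I)\big)\le|Q|.\tag{8}$$

For $m\ge1$, concavity gives $\tanh m\le m\tanh1\le0.8m$. Thus $\lfloor m\rfloor\le5(m-\tanh m)$ for every $m\ge0$, and the claim follows. ∎

*Remarks:* Replacing $\tanh\theta$ by $\theta$ would give only a bound of order $|Q|/(1-\alpha)$. Keeping the nonlinearity in (8) is what covers the critical case $\alpha=1$.

### C. Lower Bound for Adaptive Policies

Fix a policy and apply (6) and (7), with horizon $t$, to the set $Q$ that it actually observes. For a link $e$ and $1\le u\le t$, let $\mathcal A_u$ be the event that $e$ is not refreshed in $(u,t]$ and $\theta_e(u)\le1$. Let $L_e(t)$ count the times $u$ for which $\mathcal A_u$ holds and $U_e(u)=0$.

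**Lemma 3:** $\mathbb P[\widehat S_e(t)\ne S_e(t)]\ge\dfrac{\nu_e\lambda_e}{56}\,\mathbb E\min(L_e(t),1/\lambda_e)$.

*Proof:* Condition on $S(0)$ and on the randomness of the policy. Fix a possible transcript $z$ up to time $t$, consisting of a set $Q$ and its observed values. The policy produces $z$ exactly when the network takes those values on $Q$. We may therefore treat $Q$ as fixed, and $\mathcal A_u$ then depends only on refresh indicators after time $u$.

Let $x$ be the estimate of $S_e(t)$ under $z$. Consider the events

$$\mathcal B_u:=\{z,\ \mathcal A_u,\ U_e(u)=0,\ S_e(t)=x\},$$
$$\mathcal B'_u:=\{z,\ \mathcal A_u,\ U_e(u)=1,\ S_e(t)=-x\}.$$

Condition further on the history before time $u$, on the other links' states at time $u$, and on all refresh indicators after $u$. The event $\mathcal B_u$ is possible only if $\mathcal A_u$ holds, the history agrees with $z$, and $S_e(u-1)=x$.

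In that case its conditional probability is $(1-\lambda_e)Z_u(s)$, where $s$ is the state at time $u$ with $s_e=x$. By Lemma 1, the conditional probability of $\mathcal B'_u$ is at least

$$\lambda_e\nu_eZ_u(s^e)\ge\exp(-4)\lambda_e\nu_eZ_u(s).$$

Hence $\mathbb P[\mathcal B'_u]\ge\exp(-4)\lambda_e\nu_e\mathbb P[\mathcal B_u]$.

The events $\mathcal B'_u$ are disjoint, because on $\mathcal B'_u$ the last refresh of $e$ occurs at $u$. Each implies an error. Summing over $u$ gives

$$\mathbb E[L_e(t);\ z,\text{ no error}]\le\frac{\exp(4)}{\lambda_e\nu_e}\,\mathbb P[z,\text{ error}].$$

On the error event, use $\min(L_e(t),1/\lambda_e)\le1/(\lambda_e\nu_e)$. Adding the two bounds and summing over $z$ proves the lemma, since $\exp(4)+1<56$. ∎

**Proposition 2:** For any policy, let $\tau r_e$ be the expected number of steps up to $T$ in which $e$ is observed. There are numbers $v_e\in[0,\kappa\lambda_e]$ such that

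$$\mathcal E_e\ge\frac{\nu_e\lambda_e(1-r_e)}{339\,(\mu_e+r_e+v_e)}\quad\text{for all }e.\tag{9}$$

If $\alpha\le1$, they also satisfy $\sum_ev_e\le5\sum_er_e$.

*Proof:* Place marks using the horizon $T$, and set $v_e:=\mathbb E[\Lambda_e]/\tau$. Both bounds on $v_e$ follow from Lemma 2.

Fix $e$ and drop the subscript. Call a time in $\{1,\dots,T\}$ *blocked* if the link is observed, refreshed or marked at that time, or if the time is a multiple of $\lfloor1/\lambda\rfloor+1$. The number $n$ of blocked times satisfies

$$\mathbb E[n+1]\le\tau(r+v+2\lambda)+1\le3\tau(\mu+r+v).\tag{10}$$

Suppose $[u,t]$ contains no blocked time. It lies within one spell and has mass less than 1. The recursion is monotone, so shortening the horizon from $T$ to $t$ can only decrease $b$ and $\theta$. Thus $u$ is counted in $L(t)$. Consequently, at the $i$th time of an unblocked run, $\min(L(t),1/\lambda)\ge i$.

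There are $n+1$ runs, some possibly empty, of total length $T-n$. A run of length $\ell$ contributes at least $\ell(\ell+1)/2$. By convexity,

$$\sum_{t\le T}\min(L(t),1/\lambda)\ge\frac{(T-n)(T+1)}{2(n+1)}\ge\frac12\Big(\frac{T^2}{n+1}-T\Big).$$

By Cauchy–Schwarz, $\mathbb E[T^2/(n+1)]\ge\tau^2/\mathbb E[n+1]$. Lemma 3 and (10) now yield

$$112\,\mathcal E_e\ge\nu\lambda\Big(\frac1{3(\mu+r+v)}-1\Big).\tag{11}$$

This remains true when the right side is multiplied by $1-r\in[0,1]$.

Finally, given the past and the other links' current states, $S_e(t)$ takes each value with probability at least $\nu\lambda$. Applying this whenever $e$ is unobserved gives $\mathcal E_e\ge\nu\lambda(1-r)$. Adding this inequality to the multiplied form of (11) proves (9). ∎

### D. Approximation Guarantees

**Theorem 1:** There is an absolute constant $C$ such that, for every network with $\alpha\le1$ and a warm start, and every $\varepsilon\in(0,1]$, Algorithm 1 with budget $\lceil(1+\varepsilon)dK\rceil$ has error at most

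$$\frac{C\Delta}{\varepsilon}\,\mathcal E^*(K).$$

*Proof:* Take any policy $\pi$ with budget $K$. Let $\tau x_a$ be its expected number of uses of action $a$ up to time $T$. Then $\sum_ax_a\le K$ and $r_e\le y_e(\mathbf x)$. Also $\sum_er_e\le\Delta K$, so $\sum_ev_e\le5\Delta K$.

Put $\eta:=\varepsilon/(5\Delta)$. For each link $e$, add $\eta v_e$ to one action that reveals it. The resulting vector $\mathbf x'$ has sum at most $(1+\varepsilon)K$, and $y_e(\mathbf x')\ge\min(1,r_e+\eta v_e)$. Since $f_e(1)=0$, inequality (9) gives

$$f_e(y_e(\mathbf x'))\le\frac{\nu_e\lambda_e(1-r_e)}{\mu_e+r_e+\eta v_e}\le\frac{339}{\eta}\,\mathcal E_e(\pi).$$

Thus $\Phi((1+\varepsilon)K)\le1695\Delta\,\mathcal E^*(K)/\varepsilon$. Apply Proposition 1. ∎

**Theorem 2:** For every network with a warm start, Algorithm 1 with budget $dK$ has error at most $C_\alpha(1+\kappa)\,\mathcal E^*(K)$, where $C_\alpha=2034\exp(4\alpha)$.

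*Proof:* Use the vector $\mathbf x$ of the previous proof without modification. Since $v_e\le\kappa\mu_e$, inequality (9) gives

$$f_e(y_e(\mathbf x))\le f_e(r_e)\le339(1+\kappa)\mathcal E_e(\pi).$$

Apply Proposition 1. ∎

*Remarks:* Theorem 2 covers transitivity. On the complete graph, let $H_{uv}$ be an arbitrary constant $h_{uv}$ plus $\gamma/|V|$ times the number of common neighbors of $u$ and $v$ through ON links. Then $\alpha\le|\gamma|$ and $\kappa\le|\gamma|\lambda_{\max}/\lambda_{\min}$. For every fixed $\gamma$ and bounded speed ratio, we obtain a constant factor under both forms of sampling.

## V. Network Tracking beyond the Threshold

We now build networks in which correlation is very valuable, but finding the right elements to sample is NP-hard. Fast links display checksums of slow links, in a secret-shared form that can be read cheaply only by solving a decoding problem.

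An instance lists $G$, $K$, $S(0)$, the rational numbers $\beta$ and $\lambda_e$, and Boolean circuits that compute the rational numbers $\tanh H_e(s)$. We call $\tanh H_e$ the *mean* of $e$. We identify the bits $0,1$ with the signs $+1,-1$.

The binary nearest codeword problem is NP-hard to approximate within $n^{c/\log\log n}$ for some $c>0$ [19]; see also the earlier work [20]. We need only the following consequence, in parity-check form. Given $\mathbf a_0,\dots,\mathbf a_n\in\mathbb F_2^n$ and $k$, it is NP-hard to distinguish:

- YES: $\mathbf a_0$ is a sum of at most $k$ of $\mathbf a_1,\dots,\mathbf a_n$;
- NO: $\mathbf a_0$ is not a sum of at most $k\ln^5n$ of them.

Discarding trivial cases, we assume that all vectors are nonzero, that $\mathbf a_0$ is in the span of the others, that $k\ln^5n<n$, and that $n$ is large.

We repeatedly use Hoeffding's inequality. An average of $W$ independent signs deviates from its mean by at least $\zeta$ in a given direction with probability at most $\exp(-W\zeta^2/2)$.

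### A. The Core Network

Set

$$h=n^2,\quad A=n^{20},\quad B=n^{25},\quad\delta=\frac1{nB},\quad D=\frac{2n}{\delta^2},$$
$$N=nDB^2,\quad P=Nh,\quad\lambda=1-\beta=\frac1{BP}.$$

The *core* has $N$ groups. Each contains $B$ *slow links*, with field zero and refresh probability $\lambda$, and $h$ *sensors*. All links other than slow links are refreshed in every step.

Choose $h$ nonzero parity checks on $B$ bits that distinguish all patterns of at most $n$ flips. A shortened BCH code provides at most $n\lceil\log_2(B+1)\rceil\le h$ such checks [21], and we repeat checks to obtain exactly $h$. Their values on a group's slow links form its *syndrome*. Sensor $i$ has mean $\delta$ times the $i$th syndrome bit. The influence in the core is at most $B\operatorname{artanh}\delta\le2/n$.

We will attach auxiliary links that do not affect the core, keeping at most $A$ non-slow links per group. The next lemma holds however the auxiliary links evolve.

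A *visit* to a group occupies $h$ consecutive steps ending at a time $t>nD$, and returns a guess of its syndrome at time $t$. The visit is *reliable* if the following event has probability at most $B^{-2}$: the guess is wrong although no slow link of the group was refreshed in $(t-nD,t]$.

**Lemma 4:** (a) A policy that observes only core links, at most $n$ per step, has error $\Omega(NAn^2)$.

(b) If every prescribed visit can be made reliably with budget $K$, then $\mathcal E^*(K)\le N(A+6)$.

*Proof:* (a) Apply Proposition 2 to the core. Since $\sum_e(r_e+v_e)\le6n$, at least half the slow links satisfy

$$r_e+v_e\le\frac{12n}{NB}=12n^3\lambda.$$

These links have $\nu_e=1/2$, $\mu_e\le2\lambda$ and $r_e\le1/2$. By (9), each has error $\Omega(n^{-3})$. The total is $\Omega(NB/n^3)=\Omega(NAn^2)$.

(b) After time $nD$, visit the groups cyclically, with period $P$. After each visit, correct the estimate of the group by the unique pattern of at most $n$ flips that explains the returned syndrome, if one exists.

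Call a visit bad in any of three cases:

- The group had a slow refresh in the last $nD$ steps. This has probability at most $nDB\lambda\le B^{-2}$.
- There was no such refresh, but the guess is wrong. This has probability at most $B^{-2}$.
- The group had more than $n$ slow refreshes since its previous visit, or since time 0. Their expected number is at most $2PB\lambda=2$, so this has probability at most $2^n/n!\le B^{-2}$.

A group receives at most $B+1$ visits by time $T$ in expectation. Bad visits therefore contribute at most $B\cdot3(B+1)/B^2\le4$ to its expected error at $T$.

If no visit was bad, every wrong slow link was refreshed in the last $2P$ steps. This contributes at most 2. The non-slow links contribute at most $A$. ∎

### B. Hiding Information from the Monitor

To *share* a bit $x$, choose $\mathbf R\in\mathbb F_2^n$ uniformly subject to $\langle\mathbf a_0,\mathbf R\rangle=x$. Its $j$th *share* is $\langle\mathbf a_j,\mathbf R\rangle$, for $1\le j\le n$. All $n$ shares determine $x$. In a YES instance, a fixed set of at most $k$ shares does.

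We generate $\mathbf R$ from $x$ and $n-1$ random bits. Each random bit is the parity of its own $n$ *coins*, which are links with field zero. The values of the coins at any one time are used for only one sharing. A share is *displayed* on a collection of link-time pairs if their states are generated from that share and independent noise.

**Lemma 5:** Consider a NO instance. Suppose that all shared bits are functions of the core trajectory, and that every auxiliary state is a coin or belongs to the display of one share. Suppose a policy reads fewer than $n$ coins per step, and touches the displays of at most $k\ln^5n$ shares of each sharing. Then a randomized policy that makes the same number of core observations, and no others, has the same error on the core.

*Proof:* Sharings determined by $S(0)$ are known. For every other sharing, each coin parity contains an unread coin. We may therefore regard the random bits behind $\mathbf R$ as hidden and fresh, and the coins read as independent fair bits.

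Give the policy a share whenever it first touches its display. It can then generate that display itself. Condition on the entire core trajectory and on everything revealed so far, and let $j$ be a newly requested share.

If $\mathbf a_j$ is spanned by the vectors already requested from this sharing, the share is the corresponding sum of known shares. Otherwise $\mathbf a_j$ is not spanned by those vectors together with $\mathbf a_0$ either, since that would express $\mathbf a_0$ using at most $k\ln^5n$ vectors. The share is then uniform.

In both cases the policy can generate the answer without access to the network. ∎

### C. Hardness of Link and Node Sampling

**Theorem 3:** Fix one of the following settings:

(a) node sampling on arbitrary graphs, and a constant $\alpha_0>0$;

(b) link sampling, or node sampling on a matching, and a constant $\alpha_0>1$.

Given a network with $\alpha\le\alpha_0$, a warm start and $\tau\le M^2$, and given $X\ge1$, it is NP-hard to distinguish

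$$\mathcal E^*(K)\le X\qquad\text{from}\qquad\mathcal E^*(\lceil K\ln M\rceil)\ge M^{1/130}X.$$

*Proof:* Both constructions extend the core, start with all links at $+1$, and use $X=2NA$. Every field will vanish somewhere or take both signs, so the start is warm. We have $NB\le M\le2NB\le n^{130}$ and $\tau=NBn^2\le M^2$.

By Lemma 4, it suffices to provide reliable visits in a YES instance and to apply Lemma 5 in a NO instance. The latter gives error $\Omega(NAn^2)$, which exceeds $nX\ge M^{1/130}X$ for large $n$.

*1) Construction for (a):* In each step, share the previous value of every sensor, using the previous values of its coins. Display each share on a block of $W=2n^7$ links, whose mean is $n^{-3}$ times the share. Each such field depends on at most $n^2$ links, so its total influence is at most $2/n$. A group has fewer than $A$ non-slow links.

Create $n$ hub nodes. Each link that displays a $j$th share joins hub $j$ to a private leaf. All remaining links form a matching on new nodes. Set $K=k$.

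In a YES instance, always sample the hubs of a solution. The majority of a block gives its share except with probability $\exp(-n)$. The monitor thus recovers all sensor values, one step late. While the slow links stay fixed, the majority of $D$ values of a sensor gives its syndrome bit except with probability $\exp(-n)$. A union bound shows that visits are reliable.

In a NO instance, each node reveals either a single core link, a single coin, or shares of a single index. Each sharing is displayed for one step, and $\lceil k\ln M\rceil\le k\ln^5n<n$. Lemma 5 applies.

*2) Construction for (b):* Let $G$ be a matching, so that the two forms of sampling coincide. The monitor can no longer average many weak signals at once. We make the network do the averaging.

Each group will run the following automaton. It stores a counter modulo $D$, one running sum per sensor, and $h$ output bits. In one move it adds the sensor values to the sums and advances the counter. When the counter wraps around, it sets the outputs to the signs of the sums and resets the sums. Its memory has at most $n^3$ bits, initially all zero.

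Every memory bit is shared. Every share has a *lane* of blocks numbered $0,\dots,L$, each containing $W=2n^{15}$ links. Choose rational constants $\rho>1$ and $c\in(0,1)$ with

$$\frac{\rho}{1-c^2}\le\alpha_0.\tag{12}$$

This is the only use of $\alpha_0>1$. Put $\eta=n^{-6}$ and $\rho'=(1+\rho)/2$. Choose $L=O(\ln n)$ with $(\rho')^{L-1}\eta\ge c$. A group has at most $n^4$ lanes and $n^5$ coins, and hence fewer than $A$ non-slow links.

A link in block $l\ge1$ has mean $\rho m$ truncated to $[-c,c]$, where $m$ is the average of block $l-1$ in its lane. On that interval, $\operatorname{artanh}$ is $1/(1-c^2)$-Lipschitz. By (12), the total influence on the link is at most $\alpha_0$.

A link in block 0 has mean

$$\eta\,Y\min\Big\{1,\ \frac2c\min_i|m_i|\Big\},\tag{13}$$

where the $m_i$ are the averages of the last blocks of the group's lanes. The sign $Y$ is computed as follows. Read the signs of the $m_i$ as shares and reconstruct the memory by a fixed linear rule. Make one move of the automaton. Share the new memory using the coins, and output the share belonging to this lane. Ties are broken arbitrarily.

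Expression (13) vanishes at $m_i=0$, and $Y$ is constant in $m_i$ on either side of zero. It is therefore $(2\eta/c)$-Lipschitz in each $m_i$. Each last block contributes influence at most $4\eta/c$, and each coin or sensor at most $2\eta$. The total is $O(1/n)$. Thus $\alpha\le\alpha_0$.

*3) Correct operation:* Let $\zeta=n^{-7}$. At any one time, a block average is within $\zeta$ of its conditional mean except with probability $2\exp(-n)$.

As long as no exception has occurred, we claim that the average of block $l$, multiplied by the share it carries, is at least

$$w_l:=\min\{(\rho')^l\eta/2,\ c/2\}.\tag{14}$$

At time 0, all blocks carry the zero sharing and have average 1. Suppose (14) holds at one time. Since $w_L=c/2$, the last blocks have the correct signs and the minimum in (13) equals 1. The next signed average of block 0 is then at least $\eta-\zeta\ge w_0$. For the other blocks, $\min(\rho w_l,c)-\zeta\ge w_{l+1}$ when $n$ is large. This proves the claim.

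The lanes therefore carry $L+1$ interleaved copies of the automaton, each moving once every $L+1$ steps.

Define the *ideal process* by always giving block 0 the mean $\eta$ times the correct share. It can be coupled to agree with the network until the first exception. An exception occurs by time $T$ with probability at most $2\tau M\exp(-n)$. The error of any policy thus differs by $o(1)$ between the two processes, and we may work with the ideal one.

*4) The two cases for (b):* Set $\ell=\lceil\ln^2n\rceil$ and $K=k\ell$.

In a YES instance, a visit reads one output bit per step. For each lane in a solution, it samples $\ell$ links of block $L$ and takes their majority. By (14) for block $L-1$, these links have conditional signed mean at least $c/2$, except with probability $2L\exp(-n)$. Their majority is then wrong with probability at most $\exp(-\ell c^2/8)=n^{-\omega(1)}$.

The displayed output is the majority of $D$ sensor values from the last $(2D+1)(L+1)$ steps. This window and the visit together fit within $nD$ steps. Hoeffding's inequality and a union bound show that the visit is reliable.

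In a NO instance, each sharing is displayed for $L+1$ steps. A policy with budget $\lceil K\ln M\rceil$ touches at most

$$\lceil K\ln M\rceil(L+1)=O(k\ln^4n)\le k\ln^5n<n$$

of its shares, and reads fewer than $n$ links per step. In the ideal process, the memory is a function of the sensor history. Lemma 5 applies, which completes the proof. ∎

**Corollary 1:** In either setting of Theorem 3, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy running in time polynomial in the instance size and in $t$ always achieves error at most $\frac12M^{1/130}\mathcal E^*(K)$ with budget $\lceil K\ln M\rceil$.

*Proof:* Since $\tau\le M^2$, polynomially many simulations estimate the error of such a policy to any constant additive accuracy. This distinguishes the two cases of Theorem 3. ∎

## VI. Conclusion

For links coupled by general logit rules and started warm, we have located the boundary of tractable tracking. Under link sampling, and under node sampling with bounded degrees, a policy that ignores the correlation is within a constant factor of optimal for all $\alpha\le1$, given a constant-factor larger budget. Above that value, a network can amplify weak signals and compute with them, and even polynomial-factor approximation is NP-hard. Nodes of high degree let the monitor collect many weak signals at once, which lowers the threshold to zero. By Theorem 2, both forms of hardness require links whose speed-weighted outgoing influence is large. It remains open whether hardness persists for pairwise or reversible dynamics, and how small the approximation constants can be made.
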